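\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Fundamental Limits of Finite-Time Optimization with Bounded Inputs under Gradient Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when, and how fast, a chain of $m\ge2$ integrators can be driven to the minimizer of an unknown objective. The objective may be nonconvex, has a bounded Hessian and a unique stationary point, and is gradient dominated of order $p\ge2$ on a sublevel set. Controllers are deterministic and observe the objective only along their trajectory. In each fixed dimension $n\ge11$, and for every sufficiently large condition number $Q$, finite-time convergence on the whole class with a bounded input is possible if and only if $p<2+1/(m-1)$. Below this threshold, the optimal settling time grows as $Q^{1-1/m}$. At and above it, every controller with locally integrable inputs fails to ever reach the minimizer of some objective. For bounded acceleration the threshold is $p=3$, and a scaled gradient--momentum flow with exponent $-1/2$ is optimal up to a constant. In the plane there is no threshold.
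\end{abstract}

\section{Introduction}
\label{sec:introduction}

Finite-time optimization seeks dynamical systems that arrive at a minimizer exactly, after a finite settling time \cite{bhat}. For first-order dynamics, normalizing or rescaling the gradient achieves this \cite{cortes,romero}, and under gradient dominance it can be done at bounded speed for every order $p$.

Second-order designs are more recent. Zhou, Li and Nagahara \cite{zln} multiply a gradient--momentum vector field by a power $\alpha$ of the norm of the gradient and the momentum. For $2\le p<4$, they obtain finite-time stability when $-1\le\alpha<2(2-p)/p$. Shi \cite{shi} treats several inertial feedback laws, again under conditions that tie the feedback exponents to the growth of the objective. These results concern particular designs. They do not say whether a restriction on $p$ is intrinsic, or whether a given settling time is close to the best possible.

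Such questions need a normalization, because any flow can be accelerated by changing its clock. The lower bounds of \cite{mj} normalize the linearization at the minimizer, so they do not apply to non-Lipschitz finite-time flows. Time is tied to the stability of numerical integration in \cite{usm}, and to the number of oracle calls in \cite{mkk}. We use the constraint that a physical plant imposes: the optimization variable is the output of an integrator chain with a bounded input. No structure is assumed for the controller.

The main contributions are the following. For $m$ integrators, dimension $n\ge 11$ and a large condition number, we find the exact range of orders $p\ge2$ for which a deterministic bounded-input controller can converge in finite time on all objectives in the class. In that range, we find the optimal settling time up to a constant. Outside it, including at the critical order, we construct for each controller a single $C^2$ objective whose minimizer it never reaches. For $m=2$, the flow of \cite{zln} with $\alpha=-1/2$ and suitable gains attains both the optimal range and the optimal order of the settling time.

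The upper bounds are short, and the work lies in the lower bounds. We use a resisting oracle \cite{ny} and the idea of hiding a descent path, as in \cite{vavasis}. The tight nonconvex query bounds of \cite{carmon,yue} hide each step of the path in a new coordinate. This is unavailable here: the dimension is fixed, the controller measures continuously, and it must be delayed forever. We instead build a valley that passes through a hierarchy of nested chambers with hidden exits, creates no spurious stationary point, and loses only a constant factor over all levels of the hierarchy.

Section~\ref{sec:preliminaries} defines the objectives and the controllers. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:illustration} illustrates the role of the dimension.

\section{Preliminaries}
\label{sec:preliminaries}

The Euclidean norm is $\|\cdot\|$, and $B(a,r)$ is an open ball. We fix an integer $m\ge2$ and a real number $p\ge2$, and set
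\[
p_m:=2+\tfrac1{m-1}.
\]
The letters $c,C$ denote positive constants that depend only on $m$ and $p$ and may change from line to line.

\begin{definition}
For $L,\Delta,\rho>0$, the class $\F_n=\F_n(p,L,\Delta,\rho)$ consists of the functions $f\in C^2(\R^n)$ with the following properties. The only stationary point of $f$ is a global minimizer $\theta^\star$, with value $f^\star$. Moreover, $\|\nabla^2f\|\le L$, $f(0)-f^\star\le\Delta$, and
\begin{equation}\label{eq:dom}
\|\nabla f\|\ge\frac{\Delta}{\rho}\Big(\frac{f-f^\star}{\Delta}\Big)^{1-1/p}
\quad\text{on }\{f-f^\star\le\Delta\}.
\end{equation}
The condition number of the class is $Q:=L\rho^2/\Delta$.
\end{definition}

Inequality \eqref{eq:dom} is $\mu$-gradient dominance of order $p$, as used in \cite{romero,zln}, with $\rho=(1-1/p)^{1-1/p}(\Delta/\mu)^{1/p}$. We note the following facts.
\begin{itemize}
\item For $p=2$, \eqref{eq:dom} is the Polyak--\L{}ojasiewicz inequality and $Q=L/(2\mu)$.
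\item For $p>2$, it cannot hold at large values of $f$, because $\|\nabla f\|^2\le2L(f-f^\star)$. This is the reason for the sublevel set.
\item Integrating \eqref{eq:dom} along the unit-speed gradient flow shows that the sublevel set lies within distance $p\rho$ of $\theta^\star$.
\item Replacing $f(\theta)$ by $f(\rho\theta)/\Delta$ gives $\Delta=\rho=1$ and $L=Q$. Thus classes with the same $n,p,Q$ differ only by units.
\end{itemize}

The plant is
\begin{equation}\label{eq:plant}
\theta^{(m)}=u,\qquad \theta(0)=0,
\end{equation}
and its state is $(\theta,\dot\theta,\dots,\theta^{(m-1)})$.

\begin{definition}\label{def:controller}
A \emph{causal controller} assigns to each $f\in\F_n$ a solution $\theta_f$ of \eqref{eq:plant} on $[0,\infty)$ with a locally integrable input $u_f$, subject to one requirement. If $t\ge0$ and $f,\tilde f\in\F_n$ coincide on a neighborhood of $\theta_f([0,t])$, then the two states coincide on $[0,t]$.
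\end{definition}

The controller may be dynamic, time-varying, discontinuous or sampled. It may know the parameters of the class, and it may record values and derivatives of $f$ along its whole path. The lower bounds allow a nonzero initial velocity, while the controllers that we construct start at rest. The \emph{settling time} is the least $T$ such that $\theta_f(t)=\theta^\star$ for all $t\ge T$.

\begin{lemma}\label{lem:rest}
With $\|u\|\le U$, the plant can traverse a segment of length $d$ from rest to rest in time $C(d/U)^{1/m}$. If a sequence of such transfers has finite total duration, the plant ends at rest at the limit of their endpoints.
\end{lemma}

\begin{proof}
Use the polynomial profile from $0$ to $1$ whose derivative is proportional to $t^{m-1}(1-t)^{m-1}$, and rescale length and time. For the second claim, the lengths are summable. During a transfer of duration $\tau$ we have $\|\theta^{(i)}\|\le U\tau^{m-i}$ for $1\le i<m$, so these derivatives tend to zero.
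\end{proof}

A \emph{track} is the image of a polynomial map of degree at most $m-1$ from $\R$ into a Euclidean space. For $m=2$, it is a line or a point.

\begin{lemma}\label{lem:cover}
In dimension at most $11$, the part of a track that lies in a ball of radius $R$ can be covered by $CR/r$ balls of radius $r$, for every $0<r\le R$.
\end{lemma}

\begin{proof}
Divide $\R$ into at most $C$ intervals on which all coordinates of the polynomial are monotone. On each interval, the part of the curve in the cube circumscribed about the ball is a single arc of length at most $22R$.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Controllers with bounded input}

Write $g=\nabla f(\theta)/L$ and $z=[g^\top,v^\top]^\top$. For $m=2$ we consider
\begin{equation}\label{eq:flow}
\dot\theta=k\|z\|^{-1/2}(v-g),\qquad
\dot v=-k\|z\|^{-1/2}(g+v),
\end{equation}
where $k=\sqrt{U/2}$, $v(0)=\nabla f(0)/L$, and the vector field is zero at $z=0$. Up to a constant time scale, this is the flow of \cite{zln} for $f/L$, with their parameters set to $\alpha=-1/2$, $\beta=\gamma=1/2$ and $\kappa=1$.

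\begin{theorem}\label{thm:upper}
Let $n\ge1$, $Q\ge1$, $U>0$ and $2\le p<p_m$.
\begin{enumerate}
\item There is a causal controller with $\|u\|\le U$ whose settling time on every $f\in\F_n$ is at most $C(\rho/U)^{1/m}Q^{1-1/m}$.
\item For $m=2$, the flow \eqref{eq:flow} is such a controller. It satisfies $\|\ddot\theta\|\le U$ and settles by time $\frac{6p}{3-p}\sqrt{\rho Q/U}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\Delta=\rho=1$, $L=Q$ and $f^\star=0$.

\textbf{Part 1.} Use Lemma~\ref{lem:rest} to visit the points $\theta_{i+1}=\theta_i-\nabla f(\theta_i)/Q$, stopping if the gradient vanishes. The values $e_i=f(\theta_i)$ satisfy $\|\nabla f(\theta_i)\|^2\le2Q(e_i-e_{i+1})$. Put $a=(2-1/m)(1-1/p)$, which is less than $1$ because $p<p_m$. By \eqref{eq:dom},
\[
\sum_i\|\theta_{i+1}-\theta_i\|^{1/m}
\le2Q^{1-1/m}\sum_i\frac{e_i-e_{i+1}}{e_i^{a}}
\le\frac{2Q^{1-1/m}}{1-a}.
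\]
The limit of the points is stationary, so it is $\theta^\star$.

\textbf{Part 2.} While $z\ne0$, we have $\|\dot z\|^2\le\|\dot\theta\|^2+\|\dot v\|^2=2k^2\|z\|$. The derivative of $z\mapsto\|z\|^{-1/2}z$ has norm at most $\|z\|^{-1/2}$, and the map $z\mapsto v-g$ has norm $\sqrt2$. Hence $\|\ddot\theta\|\le2k^2=U$.

With $w=v-g$, the function $2f/Q+\|w\|^2/2$ has derivative
\[
-k\|z\|^{-1/2}w^\top(I_n+\nabla^2f/Q)w\le0.
\]
Since $w(0)=0$, the trajectory stays in $\{f\le1\}$.

As in \cite{zln}, let $V=f+Q\|v\|^2/2$. Then $V(0)\le2$ and $\dot V=-kQ\|z\|^{3/2}$. If $f\ge V/2$, then \eqref{eq:dom} gives $\|z\|\ge(V/2)^{1-1/p}/Q$. Otherwise $\|v\|\ge\sqrt{V/Q}$, which implies the same bound. Thus
\[
\dot V\le-kQ^{-1/2}(V/2)^{\frac32(1-1/p)},
\]
and $V$ vanishes by time $4p\sqrt Q/(k(3-p))$. Since $Q\|z\|^2\le2V$, the velocity tends to zero on arrival.
\end{proof}

\subsection{A hidden valley in fixed dimension}

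Until it has spent some control effort, the plant stays close to the track given by its Taylor polynomial. We therefore construct a function that hides its minimizer from a long sequence of tracks, which are announced one at a time.

\begin{lemma}\label{lem:valley}
There is $R_0$, depending only on $m$, such that the following holds for $R\ge R_0$ and $r_*=(R/2)^{26/35}$. For some integer $N\ge cR$, one can assign to every sequence of tracks $\Gamma_1,\dots,\Gamma_N$ in $\R^{11}$ a function $F\in C^\infty(\R^{11})$ and a ball $B(\xi,2r_*)\subset B(0,R)$ with these properties.
\begin{itemize}
\item[(P1)] The set $\{x:\operatorname{dist}(x,\Gamma_k)<1\}$ misses $B(\xi,2r_*)$, and the restriction of $F$ to it depends only on $\Gamma_1,\dots,\Gamma_k$. On $B(0,1)$, $F$ does not depend on the tracks.
\item[(P2)] $\|\nabla^2F\|\le C$ everywhere, and $R\le F\le CR$ on $B(0,2R)$.
\item[(P3)] $\|\nabla F\|\ge c$ outside $B(\xi,\frac54r_*)$.
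\item[(P4)] $\langle\nabla F(x),x\rangle\ge c\|x\|$ for $\|x\|\ge R$, and $\langle\nabla F(x),x-\xi\rangle\ge c\|x-\xi\|$ for $\frac54r_*\le\|x-\xi\|\le\frac32r_*$.
\end{itemize}
\end{lemma}

The idea is as follows. Write $x=(s,y)\in\R\times\R^{10}$. The function decreases with $s$ inside a valley and increases with $s$ around it. The valley repeatedly opens into a wide chamber with a narrow exit, whose position is chosen late enough to avoid all tracks. A smaller copy of the same construction leads from the entrance of each chamber to its exit.

\begin{proof}
Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $\chi'<0$ on $(1,2)$. Choose it concave on $[1,3/2]$ with $\chi(3/2)=1/2$. Then
\begin{equation}\label{eq:chi}
|1-2\chi|+|\chi'|\ge c,\qquad
1-\chi\le\tfrac12|\chi'|\ \text{ on }(-\infty,\tfrac32].
\end{equation}
Put $\chi_{a,r}(y)=\chi(\|y-a\|/r)$. A \emph{plateau} with center $a$, radius $r$ and height $h\ge0$ is the function $h\chi_{a,r}$. Set
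\[
\sigma=\tfrac{13}{15},\qquad\nu=\tfrac76,
\]
and let $\ell_0$ be a sufficiently large constant depending on $m$.

\textbf{Step 1: Operations.} We define a function $H(s,y)$ for increasing $s$ as the sum of a stack of plateaus. The height of the top plateau always grows at rate $2$, and the other heights are constant. An operation of duration $\ell$ that starts at $s_0$ uses the profile $\lambda(s)=1-\chi(1+(s-s_0)/\ell)$.
\begin{itemize}
\item A \emph{move} changes the center and radius of the top plateau, affinely in $\lambda$.
\item A \emph{fade} replaces the plateau $h\chi_{a,r}$ just below the top by $h\chi_{a',r'}$, through $h[(1-\lambda)\chi_{a,r}+\lambda\chi_{a',r'}]$.
\end{itemize}
We may also split the top plateau into two of the same shape, or merge two such plateaus. These relabelings do not change $H$. All derivatives of $\lambda$ vanish at the ends of an operation, so $H$ is smooth.

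\textbf{Step 2: The recursion.} The tracks are read in order. A subset of $\R^{10}$ is \emph{$r$-clear} if its distance from the $y$-projection of each track read so far exceeds $r$.

We define a procedure $P(\ell)$ for $\ell>\ell_0^\sigma$. On entry, the top plateau has radius $\ell$, height at least $\ell$, and an $8\ell$-clear center $a$. On exit, it has radius $\ell^\sigma$ and an $8\ell^\sigma$-clear center in $B(a,\ell/4)$. Each move or fade issued directly by $P(\ell)$ has duration $\ell$.

If $\ell\le\ell_0$, read one track and choose an $8\ell^\sigma$-clear point in $B(a,\ell/4)$. Then make one move to that center and to radius $\ell^\sigma$.

If $\ell>\ell_0$, set $w=\ell^{\nu/2}$ and $K=\lceil\ell^{\nu(1-\sigma)}\rceil$, and proceed as follows.
\begin{enumerate}
\item[(a)] Split off a new top plateau of height $\ell$. Call the part that remains below it the \emph{chamber}. Shrink the top to radius $\ell^\sigma$, keeping its center.
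\item[(b)] Repeat the following $K$ times. Call $P(\ell^\sigma)$, and let $b$ be its exit center. Choose an $8\ell^\sigma$-clear point $b'\in B(a,\ell/4)$ such that the segment $[b,b']$ is $4w$-clear. In three moves, shrink the top to radius $w$, translate it to $b'$, and widen it to radius $\ell^\sigma$.
\item[(c)] With the last $b'$, fade the chamber to center $b'$ and radius $2\ell^\sigma$. Widen the top to that radius, merge the two plateaus, and shrink the result to radius $\ell^\sigma$.
\end{enumerate}
Each choice is made by a fixed rule from the tracks already read. Step~4 shows that the choices exist.

By induction, the plateaus handled by $P(\ell)$ are supported in $B(a,3\ell)$. In (b) and (c), all terms except the original chamber are supported in $B(a,\ell/2)$. In particular, every subcall acts where the chambers of all enclosing calls are constant.

\textbf{Step 3: Counting.} Let $S(\ell)$ be the duration of $P(\ell)$, and $N(\ell)$ the number of tracks that it reads. For $\ell\le\ell_0$, we have $S=\ell$ and $N=1$. Otherwise,
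\[
N(\ell)=KN(\ell^\sigma),\qquad S(\ell)=K\big(S(\ell^\sigma)+3\ell\big)+4\ell .
\]
Since $\sigma\nu=91/90$, the ratio $\bar S(\ell)=S(\ell)/\ell^\nu$ satisfies
\[
\bar S(\ell)\le(1+\ell^{-7/45})\big(\bar S(\ell^\sigma)+7\ell^{-1/90}\big).
\]
The recursive radii, listed from the smallest, exceed $\ell_0,\ell_0^{1/\sigma},\ell_0^{1/\sigma^2},\dots$. The sums of the two error terms over all levels therefore tend to zero as $\ell_0\to\infty$. So does the base value of $\bar S$, which is at most $\ell_0^{-\sigma/6}$. The lower bounds $K\ge\ell^\nu/\ell^{\sigma\nu}$ telescope. For large $\ell_0$, we obtain
\begin{equation}\label{eq:count}
(\ell/\ell_0)^\nu\le N(\ell)\le S(\ell)\le\ell^\nu/4 .
\end{equation}

We shall start the outermost call with height $\ell$. Then
\begin{equation}\label{eq:heights}
h\le r^2\ \text{for every plateau},\qquad h\ge r\ \text{for the top one}.
\end{equation}
To see this, suppose that a call has entry height $h\ge\ell$ with $h+2S(\ell)\le\ell^{2\sigma}$, as the outermost call does. This gives \eqref{eq:heights} in a base call, for the chamber, and for the merged plateau, since their radii lie in $[\ell^\sigma,\ell]$. Outside the subcalls, the plateau split off in (a) has radius in $[w,\ell]$ and height between $\ell$ and $\ell+2S(\ell)\le w^2$. Finally, $w^2\le\ell^{2\sigma^2}$, so each subcall satisfies the same supposition.

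\textbf{Step 4: The choices exist.} Tracks read before $P(\ell)$ started have projections farther than $8\ell$ from $a$ and impose no constraint. By \eqref{eq:count}, there are at most $\ell^{7/6}$ other tracks. Draw $b'$ uniformly from $B(a,\ell/4)\subset\R^{10}$, and consider one projected track.

By Lemma~\ref{lem:cover}, the probability that $b'$ lies within $8\ell^\sigma$ of it is at most
\[
C(\ell^\sigma/\ell)^9=C\ell^{-6/5}.
\]
This also settles the choice in a base call.

The point $b\in B(a,\ell/2)$ is $8\ell^{\sigma^2}$-clear. For $D=2^i\,8\ell^{\sigma^2}$, $i\ge0$, cover the part of the projected track at distance between $D$ and $2D$ from $b$ by $CD/w$ balls of radius $w$. The ray from $b$ through $b'$ meets the fivefold enlargement of one such ball with probability at most $C(w/D)^9$. Indeed, $B(a,\ell/4)$ is a fixed fraction of $B(b,\ell)$, and a uniform point of the latter ball has a uniform direction. Summing over $D$, the probability that $[b,b']$ comes within $4w$ of the projected track is at most
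\[
C(w/\ell^{\sigma^2})^8\le C\ell^{-4/3},
\]
because $\sigma^2-\nu/2=151/900>1/6$.

These constants do not depend on $\ell_0$. The total failure probability is at most $C\ell^{7/6}(\ell^{-6/5}+\ell^{-4/3})$, which is less than $1$ for large $\ell_0$. We now fix $\ell_0$.

\textbf{Step 5: Definition of $F$.} Let $\ell=(R/2)^{6/7}>\ell_0$, so that $r_*=\ell^\sigma$. Run $P(\ell)$ on $0\le s\le S:=S(\ell)$, starting from the single plateau $\ell\chi_{0,\ell}$. By \eqref{eq:count}, it reads $N\ge cR$ tracks. Let $a_*$ be its exit center, and put
\[
s_*=S+2r_*,\qquad \xi=(s_*,a_*).
\]
Since $4\ell\le S\le R/8$, we have $B(\xi,2r_*)\subset B(0,R)$.

Let $h_-$ be a symmetric mollification at unit scale of $\max\{\ell+2s,0\}$. For $s\le0$, set $H=h_-(s)\chi_{0,\ell}(y)$. For $s\ge S$, set $H=h_+(s)\chi_{a_*,r_*}(y)$, where $h_+$ is smooth, $|h_+'|+|h_+''|\le C$, and
\begin{itemize}
\item $h_+=\ell+2s$ on $[S,s_*]$, and $0\le h_+'\le2$ on $[s_*,s_*+1]$;
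\item $h_+$ is constant on $[s_*+1,2S]$, nonincreasing afterwards, and zero on $[4S,\infty)$.
\end{itemize}
Let $\psi$ be smooth and convex, zero on $(-\infty,3\ell/4]$, with slope $1$ on $[\ell,\infty)$ and $\psi''\le C$. Define
\[
A(s,y)=h_-(s)-s+\psi(\|y\|),\qquad F=A-H+2R .
\]
Note that $A=\ell+s+\psi(\|y\|)$ for $s\ge0$, that $A\ge0$, and that $0\le H\le R$.

\textbf{Step 6: Proof of (P1).} Durations, heights and radii are fixed in advance. Only the centers depend on the tracks, and no track is read before $s=\ell$. Since $a_*$ is $8r_*$-clear, only the claim about the restriction of $F$ remains.

Let $s_k$ be the end of the base call that reads $\Gamma_k$. For $s\le s_k$, $H$ depends only on $\Gamma_1,\dots,\Gamma_k$. Now let $s\ge s_k$, and let $y$ be within distance $1$ of the projection of $\Gamma_k$.

A call $P(\ell')$ that starts after $s_k$ acts within $3\ell'$ of an $8\ell'$-clear point, so its plateaus vanish at $y$. In a call $P(\ell')$ that is in progress at $s_k$, the remaining moves and the target of the fade are supported within $2(\ell')^{\sigma^2}$ of a point $b$, within $2w$ of a segment $[b,b']$, or within $4(\ell')^\sigma$ of a point $b'$. Each of these sets has twice the stated clearance from the projection of $\Gamma_k$. Hence these terms vanish at $y$, as does $\chi_{a_*,r_*}$.

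What remains of $H(s,y)$ is the sum of the terms $h(1-\lambda(s))\chi_{a,\ell'}(y)$ over the chambers present at $s_k$, each with the profile $\lambda$ of its own fade. Their centers have already been chosen. This proves (P1).

\textbf{Step 7: Proof of (P2).} The bounds on $F$ are immediate. In a move, the center and the radius $r$ have first derivatives at most $C$ and second derivatives at most $C/r$. The Hessian of the top plateau in $(s,y)$ is therefore at most $C(h/r^2+1/r)\le C$, by \eqref{eq:heights}. The same bound holds for a static plateau, and for both terms of a fade, whose duration is at least either radius. By the nesting in Step~2, at most three terms have nonzero derivatives at any point. For $s\le0$ and $s\ge S$, use $h_-\le\ell^2$ and $h_+\le r_*^2$. The Hessian of $A$ is bounded as well.

\textbf{Step 8: Proof of (P3).} For $s\le0$, we have $\partial_sF=-1$ if $\|y\|\le\ell$, and $\|\nabla_yF\|\ge1$ otherwise.

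Consider a move, with top plateau $h\chi_{a,r}$. Outside its support, $\partial_sF=1$. On its support, the $y$-dependence of each other term of $F$ is either constant or radially nondecreasing about $a$. The second possibility occurs only in the concentric moves of (a) and (c). With $\chi$ and $\chi'$ evaluated at $\|y-a\|/r$, it follows that
\[
\|\nabla_yF\|\ge\frac hr|\chi'|\ge|\chi'|,\qquad
|\partial_sF-(1-2\chi)|\le C\frac hr|\chi'| .
\]
Thus $|1-2\chi|+|\chi'|\le C\|\nabla F\|$, and \eqref{eq:chi} gives the claim. The same argument covers $S\le s\le s_*$.

During a fade, the fading term is constant on the support of the top plateau, so the argument applies there too. Elsewhere $\partial_sF\ge1$, because the target of the fade lies below the chamber pointwise.

For $s\ge s_*+1$, we have $\partial_sF\ge1$. Finally, if $s_*\le s\le s_*+1$ and $x\notin B(\xi,\frac54r_*)$, then $\|y-a_*\|\ge\frac65r_*$. Either $\chi\le1/4$ and $\partial_sF\ge1/2$, or $\|\nabla_yF\|\ge|\chi'|\ge c$.

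\textbf{Step 9: Proof of (P4).} The support of $H$ lies in $B(0,R)$. For $\|x\|\ge R$, convexity of $A$ gives
\[
\langle\nabla F(x),x\rangle\ge A(x)-A(0)\ge\|x\|-2\ell\ge\|x\|/2 .
\]
In the annulus about $\xi$, put $t=s-s_*$ and $\zeta=\|y-a_*\|/r_*\le3/2$. There $\psi=0$ and $h_+\ge\ell\ge3r_*$, and $\chi'(\zeta)=0$ unless $\zeta>1$. By \eqref{eq:chi},
\begin{align*}
\langle\nabla F,x-\xi\rangle
&=t(1-h_+')+th_+'(1-\chi(\zeta))+h_+\zeta|\chi'(\zeta)|\\
&\ge|t|-2+r_*|\chi'(\zeta)| .
\end{align*}
If $\zeta\ge6/5$, then $|\chi'(\zeta)|\ge c$. Otherwise $|t|\ge r_*/3$. In both cases the last expression is at least $cr_*$ when $R_0$ is large.
\end{proof}

\subsection{Limits for all causal controllers}

We now place copies of the valley inside one another, at the scales allowed by gradient dominance.

\begin{theorem}\label{thm:lower}
There is $Q_0\ge1$, depending only on $m$ and $p$, such that the following holds for $n\ge11$, $Q\ge Q_0$ and every causal controller on $\F_n$.
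\begin{enumerate}
\item There is $f\in\F_n$ for which $\theta_f(T)=\theta^\star$ implies
\begin{equation}\label{eq:fuel}
T^{m-1}\int_0^T\|u_f(t)\|\,dt\ge c\,\rho\,Q^{m-1}.
\end{equation}
\item If $p\ge p_m$, there is $f\in\F_n$ with $\theta_f(t)\ne\theta^\star$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: A family of objectives.} We first work in $\R^{11}$. Let $R_1$ be large, $d_1=1$ and $x_1=0$. Given $d_j$ and $x_j$, put
\[
R_j=R_1d_j^{\,2-p}/j,\qquad \delta_j=d_j/R_j .
\]
Stage $j$ takes the next $N_j\ge cR_j$ tracks of a given sequence and expresses them in the coordinates $(x-x_j)/\delta_j$. Lemma~\ref{lem:valley} with $R=R_j$ then provides $F_j$, $\xi_j$ and $r_j=(R_j/2)^{26/35}$. Set
\begin{gather*}
f_j(x)=\frac{d_j^{\,p}}{R_j}F_j\Big(\frac{x-x_j}{\delta_j}\Big),\\
x_{j+1}=x_j+\delta_j\xi_j,\qquad d_{j+1}=\tfrac54\delta_jr_j .
\end{gather*}
For Part~1 we use only stage $1$, and finish with $f_2(x)=d_2^{\,p-2}\|x-x_2\|^2$. For Part~2, where $p>2$, we use infinitely many stages.

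As long as $R_j\ge R_1$, we have $d_{j+1}/d_j\le CR_1^{-9/35}$. In Part~2, take $R_1$ so large that this ratio is at most $2^{-1/(p-2)}$. Then $d_j^{\,2-p}\ge2^{j-1}\ge j$, so $R_j\ge R_1$ for all $j$ by induction. At each stage, (P2) gives
\begin{equation}\label{eq:stage}
d_j^{\,p}\le f_j\le Cd_j^{\,p}\ \text{ on }B(x_j,2d_j),\quad
\|\nabla^2f_j\|\le CR_1/j .
\end{equation}
Also $B(x_{j+1},\frac85d_{j+1})\subset B(x_j,d_j)$, and $f_{j+1}\le f_j$ on the smaller ball when $R_1$ is large.

Start with $f=f_1$. For each stage $j$ in turn, replace $f$ on $B(x_{j+1},\frac65d_{j+1})$ by
\begin{equation}\label{eq:glue}
f_{j+1}+\eta\,(f_j-f_{j+1}),\quad
\eta=1-\chi\Big(\frac{5\|x-x_{j+1}\|}{d_{j+1}}-4\Big).
\end{equation}
Let $x^\star=x_2$ in Part~1 and $x^\star=\lim x_j$ in Part~2, with $f(x^\star)=0$. Then $f$ is continuous, and it is smooth and positive away from $x^\star$.

\textbf{Step 2: Membership in the class.} On $B(x_{j+1},\frac85d_{j+1})$, the difference $f_j-f_{j+1}$ has Hessian at most $CR_1/j$. Its values are at most $Cd_j^{\,p}\le Cd_{j+1}^2R_1/j$, since $r_j^2\ge R_j$. By Taylor's formula, its gradient on $B(x_{j+1},\frac65d_{j+1})$ is at most $Cd_{j+1}R_1/j$. Hence \eqref{eq:glue} has Hessian at most $CR_1/j$. In Part~2, the gradient of $f$ is therefore Lipschitz away from $x^\star$ and extends continuously to $x^\star$, where the Hessian tends to zero. In both parts, $f\in C^2$ and $\|\nabla^2f\|\le CR_1$.

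Next we check gradient dominance. Fix a constant $\Delta_0$ that bounds $f$ on $B(0,2)$. Outside the gluing annuli, in the region of stage $j$, (P3) gives $\|\nabla f\|\ge cd_j^{\,p-1}$. By \eqref{eq:stage}, this is at least $cf^{1-1/p}$ on $\{f\le\Delta_0\}$. The final quadratic of Part~1 satisfies $\|\nabla f_2\|\ge f_2^{1-1/p}$ on $B(x_2,d_2)$.

In the annulus $d_{j+1}\le\|x-x_{j+1}\|\le\frac65d_{j+1}$, let $\partial_r$ denote the radial derivative. By (P4),
\[
\partial_rf\ge c(1-\eta)d_{j+1}^{\,p-1}+c\eta d_j^{\,p-1}+(\partial_r\eta)(f_j-f_{j+1}),
\]
and all three terms are nonnegative. If $\eta\ge1/2$, the second term is at least $cf^{1-1/p}$. If $\eta\le1/2$, then $\partial_r\eta\ge\eta/d_{j+1}$ by \eqref{eq:chi}. The first and third terms then sum to at least $cf/d_{j+1}$. This is at least $cf^{1-1/p}$, because $f\ge f_{j+1}\ge d_{j+1}^{\,p}$ in the annulus.

Thus $x^\star$ is the only stationary point, and $\|\nabla f\|\ge cf^{1-1/p}$ on $\{f\le\Delta_0\}$. For $n>11$, add the squared norm of the remaining coordinates. This preserves these properties, with constants independent of $n$.

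We conclude that every sequence of tracks gives an objective in $\F_n(p,C_1R_1,\Delta_0,\rho_0)$, where $C_1,\Delta_0,\rho_0$ depend only on $m$ and $p$. Choose $R_1$ so that $C_1R_1\rho_0^2/\Delta_0=Q$. By a change of units, it suffices to prove the theorem for this class.

\textbf{Step 3: Choosing the tracks.} If $\Gamma_k$ belongs to stage $j$, let $\varepsilon_k=\delta_j/2$. Let $O_k\subset\R^n$ be the open set of points whose first $11$ coordinates are at distance less than $\delta_j$ from $\Gamma_k$. By (P1), the replacement \eqref{eq:glue} for stage $j$ and all later replacements take place outside $O_k$. Hence
\begin{equation}\label{eq:hidden}
\theta^\star\notin O_k,\qquad f|_{O_k}\text{ depends only on }\Gamma_1,\dots,\Gamma_k .
\end{equation}

We choose tracks and times $0=t_0<t_1<\cdots$ with the following property. All objectives whose sequence begins with $\Gamma_1,\dots,\Gamma_k$ produce the same state on $[0,t_k]$, and $\theta([t_{i-1},t_i])\subset O_i$ for $i\le k$. For $k=0$, this follows from causality, since all objectives agree near the origin.

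Suppose that the property holds for $k-1$. Let $\Gamma_k$ be the track given by the first $11$ coordinates of the Taylor polynomial of $\theta$ of degree $m-1$ at $t_{k-1}$. Continue the sequence arbitrarily, and run the controller on the resulting objective. Let $t_k$ be the first time at which
\begin{equation}\label{eq:round}
(t_k-t_{k-1})^{m-1}\int_{t_{k-1}}^{t_k}\|u\|\,dt=\varepsilon_k .
\end{equation}
The left side bounds the Taylor remainder, so $\theta([t_{k-1},t_k])\subset O_k$. By \eqref{eq:hidden} and causality, every other continuation gives the same state on $[0,t_k]$. This completes the induction. If no such $t_k$ exists, the trajectory stays in $O_k$ forever and never reaches $\theta^\star$, and the theorem holds for that objective.

\textbf{Step 4: Conclusion.} Otherwise, let $f$ be the objective given by the chosen sequence, and suppose that $\theta_f(T)=\theta^\star$. By \eqref{eq:hidden}, every $t_k$ is less than $T$. H\"older's inequality and \eqref{eq:round} give
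\begin{align*}
T^{1-\frac1m}\Big(\int_0^T\|u_f\|\,dt\Big)^{\frac1m}
&\ge\sum_k\varepsilon_k^{1/m}
\ge c\sum_jR_j^{1-\frac1m}d_j^{\frac1m}\\
&=cR_1^{1-\frac1m}\sum_j\frac{d_j^{\,[1-(m-1)(p-2)]/m}}{j^{1-1/m}} .
\end{align*}
In Part~1 the last sum equals $1$, which proves \eqref{eq:fuel}. In Part~2 the exponent of $d_j\le1$ is nonpositive, so the sum diverges. This contradicts the local integrability of $u_f$.
\end{proof}

Let $T^\star$ be the infimum, over causal controllers with $\|u\|\le U$, of the worst settling time on $\F_n$.

\begin{corollary}\label{cor:main}
Let $n\ge11$ and $Q\ge Q_0$. Then $T^\star<\infty$ if and only if $p<2+1/(m-1)$, and in that case
\[
c\,(\rho/U)^{1/m}Q^{1-1/m}\le T^\star\le C\,(\rho/U)^{1/m}Q^{1-1/m}.
\]
\end{corollary}

\begin{proof}
The left side of \eqref{eq:fuel} is at most $UT^m$. Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Under the assumptions of Corollary~\ref{cor:main}, the case $m=2$ has the following consequences.
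\begin{itemize}
\item The flow \eqref{eq:flow} succeeds whenever any controller with bounded acceleration does, and it is slower by at most a constant factor. It uses neither $p$ nor $\mu$. For $\alpha=-1/2$, the condition in \cite{zln} covers $p<8/3$, and Theorem~\ref{thm:upper} extends this to the full range $p<3$.
\item For $p\ge3$, any causal dynamics that reaches the minimizer of every $f\in\F_n$ in finite time fails, on some $f$, to have an integrable acceleration up to the arrival time. Otherwise, setting $u=0$ after arrival would contradict Theorem~\ref{thm:lower}. This applies to the finite-time flows of \cite{zln} for $3\le p<4$, and to any redesign of them.
\end{itemize}

\section{Analytical illustration}
\label{sec:illustration}

Two further results show the role of the dimension. The first shows that Theorem~\ref{thm:lower} needs some restriction on $n$. It uses the trapping idea of \cite{bm,hz}, which becomes simple when a whole segment can be measured.

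\begin{proposition}
Let $n=2$. For all $p\ge2$ and $Q,U>0$, there is a causal controller with $\|u\|\le U$ that settles on every $f\in\F_2$ by time $C(\rho/U)^{1/m}$.
\end{proposition}

\begin{proof}
We maintain a rectangle and an interior point $x$ whose value is below all boundary values. Such a rectangle contains a stationary point, hence $\theta^\star$. The sublevel set in \eqref{eq:dom} lies within $2p\rho$ of the origin, so we can start with $[-3p\rho,3p\rho]^2$ and $x=0$.

Traverse the midline that bisects the longer sides, and let $x'$ be its first point of least value. If $f(x')>f(x)$, keep the half that contains $x$. Otherwise $x'$ is interior to the rectangle. If it is stationary, go there and stop. If not, its gradient is normal to the midline, and a short gradient step from $x'$ gives a new point $x$ for one of the halves.

Each round uses a bounded number of transfers inside the current rectangle, and the diameter halves every two rounds. Lemma~\ref{lem:rest} gives the claim.
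\end{proof}

The second result applies the valley to discrete algorithms. Gradient descent finds a point with $\|\nabla f\|\le\epsilon$ in $O(L\Delta/\epsilon^2)$ queries. The matching bound of \cite{carmon} uses a dimension that grows with the number of queries, and in the plane a better rate is possible \cite{hz}. For deterministic algorithms, dimension $11$ suffices.

\begin{corollary}
There are absolute constants $c,C$ with the following property. If $L\Delta/\epsilon^2\ge C$, then for every deterministic algorithm that queries values and derivatives there is $f\in C^\infty(\R^{11})$, with $\|\nabla^2f\|\le L$ and $f(0)-\inf f\le\Delta$, such that $\|\nabla f\|>\epsilon$ at the first $\lfloor cL\Delta/\epsilon^2\rfloor$ query points.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:valley} with $m=2$, and write $c_0,C_0$ for its constants. Put $\delta=2C_0\epsilon/(c_0L)$, $R=\Delta/(L\delta^2)$ and $f(x)=L\delta^2F(x/\delta)/C_0$. Take the $k$th query point, divided by $\delta$, as the track $\Gamma_k$. By (P1), the answers are consistent with the final function. Properties (P2) and (P4) give the bounds on the Hessian and the initial gap. By (P1) and (P3), $\|\nabla f\|\ge2\epsilon$ at the first $N\ge c_0R$ queries.
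\end{proof}

\section{Conclusion}

This paper determined the limits of deterministic finite-time optimization for an integrator chain on smooth gradient-dominated objectives, in dimension $n\ge11$ and for large condition numbers. A bounded input suffices exactly when $p<2+1/(m-1)$, and the optimal settling time is then of order $(\rho/U)^{1/m}Q^{1-1/m}$. For bounded acceleration, a scaled gradient--momentum flow attains these limits. The threshold disappears in the plane. We have not settled dimensions $3$ to $10$, and our lower bounds do not cover randomized controllers or the subclass of convex objectives.

\end{document}
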